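# A Short Proof that Continuous Statistics with Convex Level Sets Can Be Elicited

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Lambert's characterization of the continuous statistics that can be elicited. Distributions have strictly positive continuous densities on a compact metric space, and the statistic is real valued and continuous in the $L^1$ norm. A strictly proper scoring rule then exists exactly when the level sets of the statistic are convex. If the statistic is nowhere locally constant, this is also equivalent to every interior level set being cut out by a continuous linear functional. The proof separates one open convex set from the origin at each level, and adds up countably many of the resulting functionals. It needs no auxiliary norm, and no continuity or measurability of the functionals across levels. The same construction gives a short derivation of the integral representation of the proper scoring rules that are uniformly Lipschitz in the report.

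## 1 Introduction

A forecaster knows the distribution of an uncertain state, and a decision maker wants one number that summarizes it. She can pay him according to his report and the state that later occurs. For which statistics can she make the truth his only best report?

For continuous real-valued statistics, the answer is Theorem 5 of Lambert (2012), the main theorem on that class. If the statistic is nowhere locally constant, strict incentives exist precisely when its level sets are convex, and precisely when its interior level sets are sections of closed hyperplanes. Necessity of convexity takes two lines. The work lies in the converse.

The proofs of the converse that I know for general state spaces meet two obstacles. First, the set of densities typically has no interior in the $L^1$ norm. They therefore separate high from low values of the statistic in a stronger norm, and then show that the separating functional is $L^1$-continuous after all. Second, they obtain the scoring rule by integrating these functionals over the level, which requires a version that is jointly measurable in the level and the state.

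I avoid both obstacles. For the first, drop the normalization of densities, and consider the set of *differences* between a density above a given level and a density at or below it. This set is open in the $L^1$ norm, by a one-line identity, so the Hahn–Banach theorem applies to it directly. For the second, replace the integral by a sum over a countable dense set of levels. The functionals can then be chosen independently of one another.

The resulting proof consists of two short lemmas and a summation. It also gives slightly more than the original: the equivalence between strict incentives and convexity holds even if the statistic is locally constant somewhere. The summed scoring rule is not continuous in the report, which the theorem does not require. To show that nothing is lost, I also derive Lambert's description of all uniformly Lipschitz proper scoring rules (his Theorem 6). His results on statistics with finitely many values are independent of these and are not treated here.

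The study of scoring rules starts with Brier (1950) and Savage (1971). Osband (1985) observed that convex level sets are necessary. Sufficiency was proved for finite state spaces by Lambert, Pennock and Shoham (2008), and for the present setting by Lambert (2012). Steinwart, Pasin, Williamson and Zhang (2014) treat bounded densities, and Steinwart (2015) studies the separating functionals in abstract normed spaces. These last three papers are the closest to this one. Each assumes some form of local non-constancy and takes the two steps described above.

Several ingredients of my argument are known. Lemma 1 is in Lambert (2012) and Steinwart (2015, Lemma 5.2), and its conclusion is a weak form of the betweenness axiom of Dekel (1986). Splitting a function into positive and negative parts is how Lambert (2012, Lemma 6) and Steinwart (2015, Assumption B3) recover continuity after separating. Here the splitting comes first and makes that step unnecessary. The comparison of two functionals at the end of the proof of Theorem 1 abridges an argument of Lambert's. Mixtures of threshold scores appear in Schervish (1989), in Lambert (2012, Theorem 4 and Corollary 1), and in Ehm, Gneiting, Jordan and Krüger (2016). What I have not found elsewhere is the open set of differences, and the use of a countable mixture to remove measurability from the existence proof.

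Section 2 sets up the model. Section 3 states the results and proves the main theorem in full. Section 4 comments on the hypotheses. The Appendix proves the integral representation.

## 2 Model

The setting is that of Lambert (2012, Section 4). The state space $\Omega$ is a compact metric space with a nonzero finite Borel measure $\mu$. Let $\mathcal C(\Omega)$ be the space of continuous real functions with the norm $\|f\|=\int|f|\,d\mu$, identifying functions that agree $\mu$-almost everywhere. The set $\Delta\Omega\subset\mathcal C(\Omega)$ consists of the strictly positive continuous probability densities. All topological terms refer to this norm.

**Statistics.** A *continuous statistic* is a continuous function $\Gamma:\Delta\Omega\to\mathbb R$. Its *value set* $\Theta=\Gamma(\Delta\Omega)$ is an interval, whose interior I denote by $I$. Its *level sets* are $F(\theta)=\Gamma^{-1}(\theta)$. The statistic is *nowhere locally constant* if it is not constant on any nonempty open subset of $\Delta\Omega$. Continuous statistics with this property are what Lambert calls regular real-valued continuous statistics. The results below are trivial for constant $\Gamma$, so I assume $I\ne\emptyset$.

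**Scoring rules.** A *scoring rule* is a function $S:\Theta\times\Omega\to\mathbb R$ such that every $S(\theta,\cdot)$ is Borel and $\mu$-integrable. The expected score of report $\theta$ under $p$ is
$$S(\theta,p)=\int S(\theta,\omega)p(\omega)\,d\mu(\omega).$$

**Properness.** The rule is *proper* if $\Gamma(p)$ maximizes $S(\cdot,p)$ for every $p\in\Delta\Omega$. It is *strictly proper* if $\Gamma(p)$ is always the only maximizer.

**Unnormalized densities.** Let $P$ be the set of strictly positive continuous functions, and extend $\Gamma$ to $P$ by $\Gamma(p)=\Gamma(p/\|p\|)$. The extension is continuous and unchanged by positive scaling. If $F(\theta)$ is convex, then $\{p\in P:\Gamma(p)=\theta\}$ is closed under positive linear combinations.

## 3 Continuous Statistics

### 3.1 Existence of Strictly Proper Scoring Rules

The following result contains Theorem 5 of Lambert (2012).

**Theorem 1.** *For a continuous statistic $\Gamma$, statements (1) and (2) below are equivalent, and the scoring rule in (1) can be taken bounded. If $\Gamma$ is nowhere locally constant, all three statements are equivalent.*

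1. *$\Gamma$ has a strictly proper scoring rule.*
2. *$F(\theta)$ is convex for every $\theta\in\Theta$.*
3. *For every $t\in I$, there is a continuous linear functional $L_t$ on $\mathcal C(\Omega)$ with $F(t)=\{p\in\Delta\Omega:L_t(p)=0\}$.*

The proof cites two textbook facts.

- *Separation.* If $K$ is a nonempty open convex subset of a real normed space and $0\notin K$, some continuous linear functional is strictly positive on $K$ (Rudin, 1991, Theorem 3.4).
- *Duality.* A linear functional of norm one on a subspace of $L^1(\mu)$ has the form $f\mapsto\int fg\,d\mu$ for some Borel $g$ with $|g|\le1$ (Hahn–Banach extension and Rudin, 1987, Theorem 6.16).

Both lemmas assume that $\Gamma$ is continuous and satisfies

$$F(t)\text{ is convex for every }t\in I. \tag{C}$$

**Lemma 1.** *For all $p,q\in P$, the value $\Gamma(p+q)$ lies weakly between $\Gamma(p)$ and $\Gamma(q)$.*

*Proof.* Otherwise some $s$ lies strictly between $\Gamma(p)$ and $\Gamma(p+q)$, and also strictly between $\Gamma(q)$ and $\Gamma(p+q)$. Then $s\in I$. The intermediate value theorem gives $\alpha,\beta\in(0,1)$ with $\Gamma(p+\alpha q)=\Gamma(\beta p+q)=s$. Since
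$$(1-\beta)(p+\alpha q)+(1-\alpha)(\beta p+q)=(1-\alpha\beta)(p+q),$$
condition (C) forces $\Gamma(p+q)=s$, a contradiction. $\square$

**Lemma 2.** *For every $t\in I$, there is a Borel function $g_t$ with $|g_t|\le1$ such that $L_t(f)=\int fg_t\,d\mu$ has norm one on $\mathcal C(\Omega)$ and, for $p\in P$,*
$$L_t(p)>0\ \text{ if }\Gamma(p)>t,\qquad L_t(p)\le0\ \text{ if }\Gamma(p)=t,\qquad L_t(p)<0\ \text{ if }\Gamma(p)<t.$$

*Proof.* Consider the nonempty subsets of $P$
$$A=\{\Gamma>t\},\qquad B=\{\Gamma<t\},\qquad D=\{\Gamma\le t\}.$$
Each is closed under positive scaling and, by Lemma 1, under addition. Hence
$$K=A-D=\{a-d:a\in A,\ d\in D\}$$
is convex. It omits $0$ because $A$ and $D$ are disjoint. By continuity of $\Gamma$, a point of $A$ stays in $A$, and a point of $B$ stays in $B$, when we add a nonnegative continuous function of small enough norm.

The set $K$ is open. Given $a\in A$ and $d\in D$, scale down some $b\in B$ until $a+b\in A$. For $f\in\mathcal C(\Omega)$, write $f=f^+-f^-$, where $f^\pm\ge0$ are continuous and $\|f^\pm\|\le\|f\|$. If $\|f\|$ is small, then
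$$a-d+f=\underbrace{(a+b+f^+)}_{\in A}-\big(d+\underbrace{(b+f^-)}_{\in B}\big)\in A-D .$$

By separation, some functional $L_t$ of norm one is strictly positive on $K$, and duality gives $g_t$. It remains to check the signs.

- If $a\in A$, then $a=(a+b)-b\in K$ for small $b\in B$. So $L_t(a)>0$.
- If $b\in B$, then $-b=a-(a+b)\in K$ for small $a\in A$. So $L_t(b)<0$.
- If $d\in D$, then $L_t(d)<\varepsilon L_t(a)$ for all $a\in A$ and $\varepsilon>0$. So $L_t(d)\le0$. $\square$

Think of $g_t$ as the net payoff of a security that is worth buying when the statistic exceeds $t$ and worth refusing when it is below $t$. For the mean, a positive multiple of $\omega-t$ will do. The scoring rule hands the forecaster a small amount of each security on a dense list whose threshold is below his report. If he understates, he forgoes a profitable security. If he overstates, he takes a losing one.

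*Proof of Theorem 1.* **(1) implies (2).** If $p,q\in F(\theta)$, then $\theta$ maximizes both $S(\cdot,p)$ and $S(\cdot,q)$. It therefore maximizes $S(\cdot,r)$ for every mixture $r$ of $p$ and $q$, and strict properness gives $\Gamma(r)=\theta$.

Each of (2) and (3) plainly implies (C). So it suffices to derive (1) from (C), and to derive (3) from (C) when $\Gamma$ is nowhere locally constant.

**(C) implies (1).** Let $t_1,t_2,\dots$ be dense in $I$, and define the bounded scoring rule
$$S(\theta,\omega)=\sum_{n:\,t_n<\theta}2^{-n}g_{t_n}(\omega).$$
For $\theta<\theta'$ in $\Theta$ and $p\in\Delta\Omega$, uniform convergence gives
$$S(\theta',p)-S(\theta,p)=\sum_{n:\,\theta\le t_n<\theta'}2^{-n}L_{t_n}(p).$$
Some $t_n$ lies strictly between $\theta$ and $\theta'$. If $\theta'=\Gamma(p)$, every term is positive by Lemma 2. If $\theta=\Gamma(p)$, every term is nonpositive and at least one is negative. Thus $\Gamma(p)$ is the only maximizer of $S(\cdot,p)$.

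**(C) implies (3) when $\Gamma$ is nowhere locally constant.** Fix $t\in I$. By Lemma 2, we need only rule out a $p\in F(t)$ with $L_t(p)<0$. Apply that lemma to $-\Gamma$ at level $-t$, and change the sign of the functional. This gives a continuous linear $M$ that is positive on $\{\Gamma>t\}$, nonnegative on $\{\Gamma=t\}$, and negative on $\{\Gamma<t\}$. On the open set
$$U=\{q\in\Delta\Omega:L_t(q)<0<M(q)\}$$
we have both $\Gamma\le t$ and $\Gamma\ge t$, so $U$ is empty. But if $p\in F(t)$ had $L_t(p)<0$, then $(1-\varepsilon)p+\varepsilon a$ would lie in $U$ for any $a\in\Delta\Omega$ with $\Gamma(a)>t$ and small $\varepsilon>0$. $\square$

### 3.2 Regular Scoring Rules

A scoring rule is *regular* if there is a constant $c$ with $|S(\theta,\omega)-S(\theta',\omega)|\le c|\theta-\theta'|$ for all $\theta,\theta',\omega$. The next result is Theorem 6 of Lambert (2012), here without the assumption that the statistic is nowhere locally constant. It plays no part in the proof of Theorem 1.

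**Theorem 2.** *Let $\Gamma$ be a continuous statistic with convex level sets. There is a bounded Borel function $S_0$ on $\Theta\times\Omega$ with the following property. A regular scoring rule $S$ is proper if and only if, for all $\theta$ and $\mu$-almost all $\omega$,*
$$S(\theta,\omega)=\kappa(\omega)+\int_{\theta_0}^{\theta}\xi(t)S_0(t,\omega)\,dt \tag{R}$$
*for some $\theta_0\in\Theta$, some $\kappa:\Omega\to\mathbb R$, and some bounded Lebesgue measurable $\xi:\Theta\to[0,\infty)$. Such a rule is strictly proper if and only if $\int_{\theta_1}^{\theta_2}\xi>0$ for all $\theta_1<\theta_2$ in $\Theta$.*

Taking $\kappa=0$ and $\xi=1$ shows that a regular strictly proper rule exists under these hypotheses.

*Proof intuition.* The set $K$ of Lemma 2 is the whole open half-space $\{L_t>0\}$. So $L_t(f)$ is the signed distance from $f$ to the boundary of $K$, and this formula shows that it is measurable in $t$. The function $S_0(t,\cdot)$ is a version of $g_t$. For a regular proper rule, the derivative of the expected score at $t$ is a linear functional that is nonnegative on $K$. It must then be a nonnegative multiple of $L_t$, and that multiple is $\xi(t)$. The Appendix gives the details.

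## 4 Concluding Remarks

Local non-constancy entered only through statement (3) of Theorem 1, and there it cannot be dropped. Let $\Omega=\{0,1\}$ with counting measure. Let $\Gamma$ be a continuous function of $p(1)$ that is constant on $[1/3,2/3]$ and strictly increasing on either side. Its level sets are convex, so it can be elicited. Yet a linear functional that vanishes on the flat level set vanishes everywhere.

The proof of Theorem 1 also uses little about continuous densities. It needs an ambient subspace of $L^1(\mu)$ that is closed under taking positive parts. It also needs the set of distributions to be convex, and its cone $P$ to be stable under adding nonnegative members of that subspace. The same proof therefore covers, on any finite measure space, the class of all densities, the class of bounded densities, and the class of bounded densities that are bounded away from zero. In each case the statistic must be $L^1$-continuous, scoring rules must have finite expectations on the class, and $\mathcal C(\Omega)$ is replaced by the linear span of the class.

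## Appendix

### A Proof of Theorem 2

For $t\in I$, take $g_t$ and $L_t$ from Lemma 2, and write $A_t$, $D_t$, $K_t$ for the sets in its proof. I use the density of $\mathcal C(\Omega)$ in $L^1(\mu)$, and the fact that a Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative.

**Step 1: $K_t=\{f\in\mathcal C(\Omega):L_t(f)>0\}$.** We know that $L_t>0$ on $K_t$. Conversely, suppose $L_t(f)>0$, and write $f=p-q$ with $p=f^++1$ and $q=f^-+1$ in $P$. Since $L_t$ takes both signs on the convex cone $P$, it takes every real value there. Choose $r\in P$ with $L_t(q+r)=0$. Then $L_t(p+r)>0$. By Lemma 2, $p+r\in A_t$ and $q+r\in D_t$, so $f\in K_t$.

**Step 2: construction of $S_0$.** Since $\|L_t\|=1$, Step 1 gives, for $f\in\mathcal C(\Omega)$,
$$L_t(f)=\operatorname{dist}(-f,K_t)-\operatorname{dist}(f,K_t).$$
For any $\rho>0$, the set $\{t\in I:\operatorname{dist}(f,K_t)<\rho\}$ is the intersection of $I$ with the union of the intervals $[\Gamma(d),\Gamma(a))$, taken over $a,d\in P$ with $\Gamma(d)<\Gamma(a)$ and $\|f-a+d\|<\rho$. A union of nondegenerate intervals has countably many components, so it is Borel. Hence $t\mapsto\int fg_t\,d\mu$ is Borel for continuous $f$. Because $|g_t|\le1$, density extends this to all $f\in L^1(\mu)$.

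The passage to a jointly measurable version is Doob's classical device. Take successively finer finite Borel partitions of $\Omega$ that together generate the Borel $\sigma$-algebra, and let $C_n(\omega)$ be the cell of the $n$th partition that contains $\omega$. For $t\in I$, set
$$S_0(t,\omega)=\limsup_{n\to\infty}\frac1{\mu(C_n(\omega))}\int_{C_n(\omega)}g_t\,d\mu,$$
with $0/0=0$. Set $S_0(t,\cdot)=0$ if $t$ is an endpoint of $\Theta$. Then $S_0$ is jointly Borel and $|S_0|\le1$. The averages of an integrable function over such partitions converge to it almost everywhere, by the martingale convergence theorem (Williams, 1991, Theorem 14.2). So $S_0(t,\cdot)=g_t$ $\mu$-almost everywhere, for every $t\in I$.

**Step 3: rules of the form (R).** For such a rule, Fubini's theorem gives
$$S(\Gamma(p),p)-S(\theta,p)=\int_\theta^{\Gamma(p)}\xi(t)L_t(p)\,dt .$$
For $t$ strictly between $\theta$ and $\Gamma(p)$, the number $L_t(p)$ is nonzero and has the sign of $\Gamma(p)-\theta$. The right side is therefore nonnegative, and it is zero exactly when $\xi$ vanishes almost everywhere between $\theta$ and $\Gamma(p)$. This proves properness and the criterion for strictness.

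**Step 4: every regular proper rule has the form (R).** Let $S$ be proper, with Lipschitz constant $c$. For $t<s$ in $\Theta$,
$$S(s,p)\ge S(t,p)\ \text{ if }\Gamma(p)\ge s,\qquad S(s,p)\le S(t,p)\ \text{ if }\Gamma(p)\le t. \tag{O}$$
The argument is that of Nau (1985) and Lambert (2012, Proposition 2). Put $\delta(p)=S(s,p)-S(t,p)$. If $\Gamma(p)\ge s$, take $q\in F(t)$ and $\lambda\in(0,1]$ with $\Gamma(\lambda p+(1-\lambda)q)=s$. Properness gives $\delta(q)\le0\le\lambda\delta(p)+(1-\lambda)\delta(q)$, so $\delta(p)\ge0$. The other inequality is symmetric.

The rule $S$ is jointly Borel, being continuous in $\theta$ and Borel in $\omega$. For $t\in I$, define
$$G(t,\omega)=\limsup_{n\to\infty}\,n\big(S(t+1/n,\omega)-S(t,\omega)\big).$$
Then $G$ is Borel and $|G|\le c$. For each $\omega$, the upper limit is a limit for almost every $t$, and for any fixed $\theta_0\in\Theta$,
$$S(\theta,\omega)=S(\theta_0,\omega)+\int_{\theta_0}^\theta G(t,\omega)\,dt .$$
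By Fubini's theorem, there is a Borel null set $N\subset I$ such that, for $t\in I\setminus N$, the upper limit is a limit for $\mu$-almost every $\omega$.

Fix such a $t$, and let $M_t(f)=\int G(t,\cdot)f\,d\mu$. By (O) and dominated convergence, $M_t\ge0$ on $A_t$ and $M_t\le0$ on $D_t$. So $M_t\ge0$ on $K_t=\{L_t>0\}$. If $L_t(f)=0$ and $a\in A_t$, then $M_t(a+\lambda f)\ge0$ for every real $\lambda$, which forces $M_t(f)=0$. Hence $M_t=\xi(t)L_t$ on $\mathcal C(\Omega)$ for some $\xi(t)\ge0$, and $\xi(t)=\|M_t\|\le c$. By density,
$$G(t,\cdot)=\xi(t)S_0(t,\cdot)\qquad\mu\text{-almost everywhere.}$$
In particular $\xi(t)=\|G(t,\cdot)\|/\|S_0(t,\cdot)\|$, which is Borel in $t$. Set $\xi=0$ on the rest of $\Theta$.

A last use of Fubini's theorem shows that, for $\mu$-almost every $\omega$, we have $G(t,\omega)=\xi(t)S_0(t,\omega)$ for almost every $t$. Integrating gives (R) with $\kappa=S(\theta_0,\cdot)$. $\square$

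## References

G.W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

E. Dekel. An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. *Journal of Economic Theory*, 40(2):304–318, 1986.

W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78(3):505–562, 2016.

N.S. Lambert. Elicitation and evaluation of statistical forecasts. Working paper, Stanford University, version of April 2012.

N.S. Lambert, D.M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, pages 129–138, 2008.

R.F. Nau. Should scoring rules be 'effective'? *Management Science*, 31(5):527–535, 1985.

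K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

L.J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

M.J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4):1856–1879, 1989.

I. Steinwart. Representation of quasi-monotone functionals by families of separating hyperplanes. arXiv:1508.05249, 2015.

I. Steinwart, C. Pasin, R.C. Williamson, and S. Zhang. Elicitation and identification of properties. In *Proceedings of the 27th Conference on Learning Theory*, PMLR 35:482–526, 2014.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
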